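# A Short Proof of the Gap Function Theorem for Vector Variational Inequalities with an Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regularized gap function of Ma, Huang, Wu, and O'Regan for a vector variational inequality on a closed convex subset of $\mathbb R^n$. Its zeros in this set are exactly the solutions. It is directionally differentiable when the mappings are differentiable, and its stationary points are solutions when their Jacobians are positive definite. We derive all three facts from one upper bound, obtained by completing a square. No separation, minimax, or sensitivity theorem is invoked, and nothing is assumed about scalar gap functions. As an application, we treat random mappings that are continuous in the decision variable and show that, almost surely, accumulation points of sample average minimizers minimize the expected gap.

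## 1. Introduction

Vector variational inequalities (VVI) describe equilibria that are judged by several criteria at once (see [1]). A gap function turns such a problem into the search for a zero of a nonnegative function. For a single criterion, Fukushima [2] constructed a differentiable gap function and showed that its stationary points are solutions if the Jacobian is positive definite. Regularized gap functions for VVI were studied by Charitha and Dutta [3] and by Charitha, Dutta, and Lalitha [4].

Ma, Huang, Wu, and O'Regan [5] considered the minimum $\psi$ of Fukushima's function over all weightings of the criteria. Their main result has three parts [5, Theorems 8–10]: $\psi$ is a gap function; it is directionally differentiable for continuously differentiable mappings; and, if the Jacobians are also positive definite, its stationary points solve the VVI.

Their proof first scalarizes the VVI by a separation theorem. It then quotes Fukushima's gap property, gradient formula, and stationary point theorem, together with the nonexpansiveness of projections and a sensitivity theorem of Hogan [6]. Tanabe, Fukuda, and Yamashita [7] take another route for the analogous functions in multiobjective optimization. They start from a max–min form, whose zeros are easy to identify, and reach the min–max form by Sion's minimax theorem. They differentiate it using Moreau envelopes and a sensitivity theorem, and deduce the stationary point property from the resulting formula.

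Here one inequality, Lemma 2, takes the place of these tools. It gives an explicit function of the point and the weights that touches the gap function from above. Differentiating it in the weights identifies the zeros of $\psi$. Differentiating it in the point gives the stationary point theorem. Scalarization becomes a consequence rather than a preliminary step, and the stationary point theorem no longer depends on a formula for the derivative of $\psi$. That formula also follows from the lemma, with no continuity argument for the projection.

The ingredients have classical sources. Lemma 2 is an instance of weak duality for Moreau's envelope [8]. The descent direction is Fukushima's [2], and the last step in computing the derivative is Danskin's comparison argument [9]. Without constraints, our variation of the weights reduces to the known fact that the shortest vector in a convex hull of gradients, if nonzero, yields a common descent direction [10, 11]. Our contribution is the reduction of all three parts to one bound.

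The authors of [5] also applied $\psi$ to affine stochastic VVI through the expected residual minimization of Chen and Fukushima [12]; see [13] for later work. We recover their convergence theorem [5, Theorem 16] for mappings that are merely continuous in the decision variable. For this we replace their gradient estimates with Wald's consistency argument [14]; see also Artstein and Wets [15] for general stochastic programs.

Section 2 fixes the notation, Section 3 proves the main result, and Section 4 treats the stochastic problem.

## 2. Preliminaries

Fix a nonempty closed convex set $K\subset\mathbb R^n$ and mappings $F_1,\dots,F_p:\mathbb R^n\to\mathbb R^n$. A point $x\in K$ solves the VVI if

$$
\big(\langle F_1(x),z-x\rangle,\dots,\langle F_p(x),z-x\rangle\big)\notin-\operatorname{int}\mathbb R^p_+,\qquad\forall z\in K, \tag{1}
$$

that is, if no $z\in K$ makes all $p$ entries negative. We write $S$ for the set of solutions.

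**Definition 1.** A *gap function* for (1) is a function that is nonnegative on $K$ and whose set of zeros in $K$ is $S$.

Let $B=\{\xi\in\mathbb R^p_+:\sum_j\xi_j=1\}$ and $F_\xi=\sum_j\xi_jF_j$. Given a symmetric positive definite matrix $G$, put $|w|_G^2=\langle w,Gw\rangle$ and $|b|_*^2=\langle b,G^{-1}b\rangle$. For $x\in\mathbb R^n$, the functions studied in [5] are

$$
\varphi_\xi(x)=\max_{z\in K}\Big\{\langle F_\xi(x),x-z\rangle-\tfrac12|x-z|_G^2\Big\},\qquad \psi(x)=\min_{\xi\in B}\varphi_\xi(x). \tag{2}
$$

Completing the square gives

$$
\langle b,w\rangle-\tfrac12|w|_G^2=\tfrac12|b|_*^2-\tfrac12|w-G^{-1}b|_G^2. \tag{3}
$$

Hence the maximum in (2) is attained at the point $H_\xi(x)$ of $K$ nearest to $x-G^{-1}F_\xi(x)$ in the norm $|\cdot|_G$, and

$$
\varphi_\xi(x)=\tfrac12|F_\xi(x)|_*^2-\tfrac12\operatorname{dist}_G\big(x-G^{-1}F_\xi(x),K\big)^2. \tag{4}
$$

This is continuous in $\xi$, so $B(x)=\{\xi\in B:\varphi_\xi(x)=\psi(x)\}$ is nonempty and compact.

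With each pair $(x,\xi)$ we associate the vectors

$$
y=H_\xi(x),\qquad r=x-y,\qquad v=F_\xi(x)-Gr. \tag{5}
$$

The function of $z$ maximized in (2) has gradient $-v$ at its maximizer $y$. Since $K$ is convex,

$$
\langle v,z-y\rangle\ge0,\qquad\forall z\in K. \tag{6}
$$

Substituting $z=y$ in (2) gives

$$
\varphi_\xi(x)=\langle v,r\rangle+\tfrac12|r|_G^2. \tag{7}
$$

## 3. The Gap Function for VVI and Its Properties

We begin with the upper bound. The vectors $y$ and $v$ in it stay fixed while the point and the weights vary.

**Lemma 2.** *Fix $(x,\xi)\in\mathbb R^n\times B$ and define $y,r,v$ by (5). For all $(x',\eta)\in\mathbb R^n\times B$,*

$$
\varphi_\eta(x')\le U(x',\eta):=\langle v,x'-y\rangle+\tfrac12|F_\eta(x')-v|_*^2, \tag{8}
$$

*with equality at $(x',\eta)=(x,\xi)$.*

*Proof.* By definition, $\varphi_\eta(x')$ is the maximum over $z\in K$ of

$$
\langle v,x'-z\rangle+\Big[\langle F_\eta(x')-v,x'-z\rangle-\tfrac12|x'-z|_G^2\Big].
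$$

The first term is at most $\langle v,x'-y\rangle$ by (6). The bracket is at most $\frac12|F_\eta(x')-v|_*^2$ by (3). Equality at $(x,\xi)$ is (7), because $F_\xi(x)-v=Gr$. □

To differentiate $U$ at $(x,\xi)$, one only needs to know that the gradient of $\frac12|\cdot|_*^2$ at $Gr$ is $r$. We first vary the weights.

**Theorem 3.** *For arbitrary mappings $F_j$, the function $\psi$ is a gap function for (1). Consequently, if $S\ne\emptyset$, the solutions of (1) are exactly the minimizers of $\psi$ over $K$.*

*Proof.* Let $x\in K$ and $\xi\in B(x)$, and use the notation (5). Taking $z=x$ in (6) gives

$$
\langle v,r\rangle\ge0. \tag{9}
$$

By (7), therefore, $\psi(x)\ge0$, with equality exactly when $r=0$. It remains to show that $x\in S$ exactly when $r=0$.

If $r=0$, then (6) reads $\sum_j\xi_j\langle F_j(x),z-x\rangle\ge0$ for all $z\in K$. The entries in (1) cannot all be negative, so $x\in S$.

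Suppose that $r\ne0$. For all $\eta\in B$, Lemma 2 gives $U(x,\eta)\ge\psi(x)=U(x,\xi)$. The derivative of $U(x,\cdot)$ at $\xi$ toward the $j$th vertex of $B$, which is $\langle F_j(x)-F_\xi(x),r\rangle$, is thus nonnegative. Hence, for every $j$,

$$
\langle F_j(x),x-y\rangle\ge\langle F_\xi(x),r\rangle=\langle v,r\rangle+|r|_G^2>0.
$$

So $z=y$ violates (1), and $x\notin S$. □

**Remark 4.** The proof shows that each $x\in S$ solves the scalar variational inequality for some $F_\xi$. This is the inclusion that [5, Lemma 7] obtains by separation.

The proviso $S\neq\emptyset$ is not written in [5, Theorem 8], but the assertion about minimizers is false without it. For $n=p=1$, $K=\mathbb R$, $G=1$, and $F_1\equiv1$, we have $\psi\equiv\frac12$ and $S=\emptyset$.

We turn to the directional derivative $\psi'(x;d)=\lim_{t\downarrow0}(\psi(x+td)-\psi(x))/t$. When the $F_j$ are differentiable at $x$, we denote their Jacobians there by $J_j$ and put $J_\xi=\sum_j\xi_jJ_j$.

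**Theorem 5.** *Let $F_1,\dots,F_p$ be differentiable at $x\in\mathbb R^n$. Then each $\varphi_\xi$ is differentiable at $x$, with $\nabla\varphi_\xi(x)=v+J_\xi^Tr$ in the notation (5). For every $d\in\mathbb R^n$, the derivative $\psi'(x;d)$ exists and*

$$
\psi'(x;d)=\min_{\xi\in B(x)}\langle\nabla\varphi_\xi(x),d\rangle. \tag{10}
$$

*Proof.* For $\xi\in B$ and $h\in\mathbb R^n$, put $b=F_\xi(x+h)-F_\xi(x)$. Bound $\varphi_\xi(x+h)$ from below by choosing $z=y$ in (2), and from above by Lemma 2. This gives

$$
\langle b,h\rangle-\tfrac12|h|_G^2\le\varphi_\xi(x+h)-\varphi_\xi(x)-\langle v,h\rangle-\langle r,b\rangle\le\tfrac12|b|_*^2.
$$

Here $b=J_\xi h+o(|h|)$ uniformly in $\xi\in B$. Also $r$ and $v$ are bounded in $\xi$, since the points of $K$ nearest to the points of a bounded set form a bounded set. Thus

$$
\varphi_\xi(x+h)=\varphi_\xi(x)+\langle v+J_\xi^Tr,h\rangle+o(|h|)\quad\text{uniformly in }\xi\in B. \tag{11}
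$$

This proves the gradient formula. It also shows that $g(\xi)=\langle\nabla\varphi_\xi(x),d\rangle$ is continuous on $B$, being a uniform limit of continuous difference quotients.

Let $\bar\xi$ minimize $g$ over $B(x)$, and choose $\xi_t\in B(x+td)$ for $t>0$. By (11) and the minimality of $\bar\xi$ at $x$ and of $\xi_t$ at $x+td$,

$$
g(\xi_t)+o(1)\le\frac{\psi(x+td)-\psi(x)}{t}\le g(\bar\xi)+o(1).
$$

Moreover, $\varphi_{\xi_t}(x)=\psi(x+td)+O(t)\to\psi(x)$ as $t\downarrow0$, so every cluster point of $\xi_t$ lies in $B(x)$. Therefore $\liminf_{t\downarrow0}g(\xi_t)\ge g(\bar\xi)$, and (10) follows. □

A point $x\in K$ is *stationary* for $\psi$ on $K$ if

$$
\psi'(x;z-x)\ge0,\qquad\forall z\in K. \tag{12}
$$

To treat such points we vary the first argument of $U$. Formula (10) is not needed.

**Theorem 6.** *Let $F_1,\dots,F_p$ be differentiable at $x\in K$, with positive definite (not necessarily symmetric) Jacobians at that point. If $x$ satisfies (12), then $x$ solves (1).*

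*Proof.* Take $\xi\in B(x)$ and use the notation (5). By Lemma 2,

$$
\psi(x-tr)\le U(x-tr,\xi)=\psi(x)-t\big(\langle v,r\rangle+\langle r,J_\xi r\rangle\big)+o(t).
$$

Since $-r=y-x$ with $y\in K$, conditions (12) and (9) force $\langle r,J_\xi r\rangle\le0$. The matrix $J_\xi$ is positive definite, so $r=0$. Then $\psi(x)=0$ by (7), and $x\in S$ by Theorem 3. □

**Corollary 7.** *Under the hypotheses of Theorem 6, including (12), the point $x$ is a global minimizer of $\psi$ over $K$.*

Indeed, $\psi(x)=0$ and $\psi\ge0$ on $K$.

With the necessary proviso of Remark 4, these results contain Theorems 8–10 and Corollary 11 of [5]. Differentiability and positive definiteness are required only at the point under consideration, and the Jacobians need not be continuous.

## 4. Stochastic Vector Variational Inequality

Let $(\Omega,\mathcal F,P)$ be a probability space, and let the mappings $F_j(x,\omega)$ depend on $\omega\in\Omega$. For each $\omega$, define $\varphi_\xi(x,\omega)$ and $\psi(x,\omega)$ by (2). Take independent samples $\omega_1,\omega_2,\dots$ with law $P$ and sample sizes $N_k\to\infty$. For $x\in K$, the expected residual and its sample average are

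$$
\Theta(x)=\mathbb E[\psi(x,\omega)]\in[0,+\infty],\qquad\Theta_k(x)=\frac1{N_k}\sum_{i=1}^{N_k}\psi(x,\omega_i).
$$

We use the strong law of large numbers in the following form: averages of independent, identically distributed, nonnegative random variables converge almost surely to their mean, finite or not. The proof below follows Wald's method [14].

**Theorem 8.** *Let each $F_j(x,\omega)$ be continuous in $x$ and measurable in $\omega$. With probability one, whenever $x^k$ minimizes $\Theta_k$ over $K$ for each $k$, every accumulation point of $\{x^k\}$ minimizes $\Theta$ over $K$.*

*Proof.* By (4), $\varphi_\xi(x,\omega)$ is continuous in $(\xi,x)$ and measurable in $\omega$. Since $B$ is compact, $\psi$ is continuous in $x$. For each open ball $V$ with rational center and radius that meets $K$, put

$$
m_V(\omega)=\inf_{x\in V\cap K}\psi(x,\omega).
$$

The functions $m_V$ and $\psi(x,\cdot)$, $x\in K$, are nonnegative by Theorem 3. They are measurable because the infima defining them may be taken over countable dense sets.

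Choose a countable set $Z\subset K$ with $\inf_Z\Theta=\inf_K\Theta$. With probability one, the strong law holds simultaneously for all $m_V$ and all $\psi(z,\cdot)$, $z\in Z$. Fix such a sample sequence, and let $x^k\to x^*\in K$ along a subsequence. If $x^*\in V$ and $z\in Z$, then for large $k$ in this subsequence,

$$
\frac1{N_k}\sum_{i=1}^{N_k}m_V(\omega_i)\le\Theta_k(x^k)\le\Theta_k(z).
$$

Passing to the limit and taking the infimum over $z$ gives $\mathbb E[m_V]\le\inf_K\Theta$. Along a sequence of balls $V\ni x^*$ with radii tending to zero, $m_V\to\psi(x^*,\cdot)$ pointwise. Fatou's lemma yields $\Theta(x^*)\le\inf_K\Theta$. □

Theorem 16 of [5], which also rests on the strong law and is to be read almost surely, is the case $F_j(x,\omega)=M_j(\omega)x+Q_j(\omega)$ with square integrable coefficients. In that case $\Theta$ is finite on $K$, since (4) gives $\psi(x,\omega)\le\frac12|F_1(x,\omega)|_*^2$.
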